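\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathrm{Beta}}
\newcommand{\Dir}{\mathrm{Dir}}
\newcommand{\V}{\mathrm{Var}}
\newcommand{\cvar}{\mathrm{CVaR}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bdelta}{\boldsymbol{\delta}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\title{A Simple Consistency Proof for Optimistic Knowledge Gradient in Crowd Labeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A requester who buys noisy labels from a crowd has to decide which instance deserves the next label. Chen, Lin and Zhou proposed the optimistic knowledge gradient policy for this decision and proved that it is consistent: as the budget grows, it recovers all the true labels almost surely. Their proof evaluates the index of the policy in closed form and shows that it vanishes uniformly over the state space. We give a shorter proof which needs neither step. One label cannot gain more accuracy than is still missing, so the index is at most the posterior error probability, and Chebyshev's inequality bounds the latter. The proof uses no identities for special functions, and it covers all positive real prior parameters instead of only integers.
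\end{abstract}

\section{Introduction}

Labels from crowdsourcing services are cheap but noisy. A requester therefore collects several labels for each data instance and aggregates them by a vote. Since ambiguous instances need more labels than easy ones, it pays to allocate the budget dynamically, using the labels received so far. However, a dynamic policy may abandon an instance after a few misleading labels and never correct the mistake. A basic question about any such policy is thus: \emph{Does it recover every true label once the budget is large enough?} A policy which does so almost surely is called \emph{consistent}.

Chen, Lin and Zhou \cite{Chen:13,Chen:15} modeled the allocation as a Bayesian Markov decision process. They showed that the deterministic knowledge gradient (KG) policy, which maximizes the expected gain in accuracy from one more label, is not consistent. Their remedy, the \emph{optimistic knowledge gradient (Opt-KG)}, scores each instance by the gain from the more favorable of its two possible labels. Their main theorem \cite[Theorem 4.2]{Chen:15} states that Opt-KG is consistent under Beta priors with positive integer parameters.

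Most of their proof is spent on showing that this score, or index, tends to zero along \emph{every} sequence of labels. The delicate sequences are those on which the vote stays nearly tied, and these are handled through an exact formula for the index. The strong law of large numbers is applied only at the end. In this paper, we apply the strong law first. It discards the nearly tied sequences, and on the remaining ones it is enough to observe that the accuracy cannot exceed one.

Our contribution is as follows: (1) we give a self-contained proof of the consistency of Opt-KG which never evaluates the index; (2) the same proof removes the integrality assumption on the priors; (3) with a few more lines, it covers the conditional value-at-risk and multi-class versions of the policy.

Section \ref{sec:model} recalls the model. Section \ref{sec:optkg} states the theorem and compares the two proofs. Section \ref{sec:ext} gives the extensions, Section \ref{sec:related} reviews the related works, and Section \ref{sec:conclusion} concludes. Complete proofs are in the appendix, whose first part contains everything needed for the main theorem.

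\section{Binary Labeling and Bayesian Modeling}
\label{sec:model}

We work in the setting of \cite{Chen:15} with homogeneous noiseless workers and keep its notation. Each of $K$ instances has an unknown \emph{soft-label} $\theta_i\in[0,1]$, and the target is the positive set $H^*=\{i:\theta_i\ge 1/2\}$. The $s$-th request for instance $i$ returns a label $Y_i^s\in\{-1,1\}$. Given $\btheta=(\theta_1,\ldots,\theta_K)$, these labels are independent with $\Pr(Y_i^s=1)=\theta_i$. We regard all the $Y_i^s$ as drawn in advance, so that a policy only determines which of them are revealed.

The prior of $\theta_i$ is $\B(a_i^0,b_i^0)$. One label is bought in each stage. After $t$ stages the posterior is $\B(a_i^t,b_i^t)$, where $a_i^t-a_i^0$ and $b_i^t-b_i^0$ count the positive and the negative labels revealed for instance $i$. With the budget $T$, the estimated positive set is
\[
H_T=\{i: a_i^T\ge b_i^T\}.
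\]
To measure the accuracy on one instance, let
\[
I(a,b)\doteq\Pr(X\ge 1/2)\ \text{ for } X\sim\B(a,b),
\qquad
h(x)\doteq\max(x,1-x)=\tfrac12+\left|x-\tfrac12\right|.
\]
In the state $(a,b)$, the more probable class is correct with posterior probability $h(I(a,b))$.\footnote{The set $H_T$ picks this class: the Beta densities at $x$ and $1-x$ have the ratio $(x/(1-x))^{a-b}$, so $I(a,b)\ge 1/2$ exactly when $a\ge b$. Our proof does not use this fact.} We call $1-h(I(a,b))$ the \emph{posterior error}. A further positive or negative label changes the accuracy by, respectively,
\[
R_1(a,b)=h(I(a+1,b))-h(I(a,b)),
\qquad
R_2(a,b)=h(I(a,b+1))-h(I(a,b)).
\]

\section{Consistency of Optimistic Knowledge Gradient}
\label{sec:optkg}

\subsection{The Policy and the Main Theorem}

The Opt-KG \emph{index} of the state $(a,b)$ is
\[
R^+(a,b)\doteq\max\bigl(R_1(a,b),R_2(a,b)\bigr).
\]
In stage $t$, the policy labels an instance $i$ which maximizes $R^+(a_i^t,b_i^t)$, with ties broken in any way. This rule does not involve $T$, so all the sets $H_T$ come from a single infinite run.

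\begin{theorem}
\label{thm:main}
Let all $a_i^0$ and $b_i^0$ be positive real numbers, and fix any $\btheta$ with $\theta_i\ne 1/2$ for every $i$. Under Opt-KG, almost surely, $H_T=H^*$ for all sufficiently large $T$. The same conclusion holds when $\btheta$ is drawn from the prior, i.e., Opt-KG is consistent.
\end{theorem}

The case of integer parameters is the theorem of \cite{Chen:15}. Our proof rests on the inequalities
\begin{equation}
\label{eq:key}
0<R^+(a,b)\le 1-h(I(a,b)).
\end{equation}
The left one holds because the two labels push $I(a,b)$ in opposite directions, so one of them pushes it away from $1/2$. The right one is just $h\le 1$. If an instance is labeled forever, its posterior error tends to zero, and hence so does its index. An abandoned instance keeps a fixed positive index and would eventually be preferred to it. Therefore no instance is abandoned. The appendix writes this argument out in full.

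\subsection{Discussions}
\label{sec:discussion}

The final comparison between a vanishing index and a fixed positive one is taken from \cite{Chen:15}. The two proofs differ in how they reach it. The original proof proceeds in four steps:
\begin{enumerate}
\item It determines the sign of $I(a,b)-1/2$ and quotes the recurrences of the incomplete beta function.
\item It computes $R_1$ and $R_2$ in the three cases $a\ge b+1$, $a=b$ and $a\le b-1$, which are exhaustive for integers. This gives $R^+(a,b)=2^{-(a+b)}/(\max(a,b)B(a,b))$, where $B$ is the beta function.
\item It proves four properties of this expression: symmetry, decay on the diagonal, and monotonicity in two directions.
\item It combines them, according to the parity of $a+b$, to obtain $R^+(a,b)\to0$ as $a+b\to\infty$.
\end{enumerate}
One could shorten the last two steps by recognizing the expression as half of a binomial probability and applying Stirling's formula, but the first two would remain. Our proof uses none of the four. The upper bound in \eqref{eq:key} does not even imply the conclusion of the fourth step, since it equals $1/2$ on the whole diagonal $a=b$. This loss is harmless, because the vote on an instance with $\theta_i\ne1/2$ moves away from the diagonal at a linear rate.

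The uniform decay in \cite{Chen:15} has a by-product: no instance is abandoned even on exceptional sequences of labels. Theorem \ref{thm:main} does not need this fact, but it too can be obtained without the closed form, as the next proposition shows.

\begin{proposition}
\label{prop:uniform}
For all real $a,b>0$, we have $R^+(a,b)\le\sqrt{2/(a+b+1)}$. Consequently, on every sample path, Opt-KG labels each instance infinitely often.
\end{proposition}

\section{Extensions}
\label{sec:ext}

Since we use so little about the index, the proof carries over to two variants of the policy introduced in \cite{Chen:15}.

\subsection{Conditional Value-at-Risk}

Let $p_1=a/(a+b)$ and $p_2=b/(a+b)$ be the predictive probabilities of the two labels. For $0<\alpha<1$, the conditional value-at-risk index is
\[
\cvar_\alpha(a,b)\doteq\max\bigl\{q_1R_1(a,b)+q_2R_2(a,b):\ q_1+q_2=1,\ 0\le q_k\le p_k/\alpha \text{ for } k=1,2\bigr\}.
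\]
It interpolates between Opt-KG ($\alpha\to0$) and KG ($\alpha\to1$). The consistency of the resulting policy is asserted in \cite{Chen:15} without a proof.

\begin{proposition}
\label{prop:cvar}
For each $0<\alpha<1$, Theorem \ref{thm:main} holds with $\cvar_\alpha$ in place of $R^+$.
\end{proposition}

\subsection{Multi-Class Labeling}

With $C\ge2$ classes, the labels of instance $i$ are drawn from a probability vector $\btheta_i$, whose largest coordinate defines the true class. The state of an instance is a Dirichlet parameter $\balpha\in(0,\infty)^C$, and a label $k$ adds the unit vector $\bdelta_k$ to it. Let $I_c(\balpha)$ be the probability that coordinate $c$ is the largest under $\Dir(\balpha)$. The policy reports a class which maximizes $I_c(\balpha)$, and its index is
\[
R^+(\balpha)\doteq\max_k\max_c I_c(\balpha+\bdelta_k)-\max_c I_c(\balpha).
\]

\begin{proposition}
\label{prop:multi}
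Suppose that each $\btheta_i$ has a unique largest coordinate, as is almost surely the case under the prior. Then, almost surely, Opt-KG reports all the true classes for all sufficiently large $T$.
\end{proposition}

\section{Related Works}
\label{sec:related}

The KG policy goes back to \cite{Gupta:96,Frazier:08}. The model, the Opt-KG policy and its consistency are due to \cite{Chen:13,Chen:15}, and theirs is the only earlier proof of this theorem that we know. Later, \cite{Kulkarni:23} developed consistent allocation policies for instances connected by a graph, and \cite{Liu:26} adapted Opt-KG to the allocation of reasoning traces of language models.

There is also a general literature on the consistency of Bayesian sampling policies. A sufficient condition for sampling every alternative infinitely often is given in \cite{Frazier:11}, and \cite{Bect:19} treats sequential designs for Gaussian processes by supermartingales. Closest to our order of argument is \cite{Goldberger:26}, which studies a different rule for top-$k$ selection. Its consistency proof starts from the posterior consistency of the items that are sampled infinitely often, obtained from Doob's theorem. We do not rely on any result of these papers.

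The ideas behind \eqref{eq:key} are classical as well. That a favorable signal moves the posterior upward is the monotone likelihood ratio argument (see, e.g., \cite{Milgrom:81}). That one observation is worth no more than perfect information is a basic principle of information value theory \cite{Howard:66}. This principle usually concerns the expected gain. For labeling accuracy it holds for each outcome separately, so it applies to the optimistic gain. What we add is the observation that these two facts replace the whole exact analysis of the Opt-KG index.

\section{Conclusions and Future Works}
\label{sec:conclusion}

We have shown that Opt-KG is consistent because its index is positive and is at most the posterior error. The argument gives no rate of convergence. A guarantee for a finite budget would call for a quantitative lower bound on the index, and it would be interesting to obtain one by equally elementary means. Our results also do not cover the heterogeneous workers of \cite{Chen:15}, for which the state is updated by moment matching rather than by counting labels.

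\appendix

\section*{Appendix}

\section*{Proof of Theorem \ref{thm:main}}

We use Chebyshev's inequality, the strong law of large numbers, and the first two moments of $X\sim\B(a,b)$:
\begin{equation}
\label{eq:moments}
\mu\doteq\E X=\frac{a}{a+b},
\qquad
\V(X)=\frac{\mu(1-\mu)}{a+b+1}\le\frac{1}{4(a+b)}.
\end{equation}

\begin{lemma}
\label{lem:index}
For all real $a,b>0$, we have $R^+(a,b)>0$. If $a\ne b$, then $R^+(a,b)\le (a+b)/(a-b)^2$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:index}]
With $f(x)=x^{a-1}(1-x)^{b-1}$, the posterior odds are
\[
\frac{I(a,b)}{1-I(a,b)}=\frac{\int_{1/2}^1 f(x)\,\mathrm{d}x}{\int_0^{1/2}f(x)\,\mathrm{d}x}.
\]
Multiplying $f$ by $2x$ gives the odds for $(a+1,b)$, and it strictly increases the numerator and decreases the denominator. Multiplying $f$ by $2(1-x)$ gives the odds for $(a,b+1)$ and does the opposite. Hence
\[
I(a,b+1)<I(a,b)<I(a+1,b).
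\]
One of the two outer numbers is strictly farther from $1/2$ than the middle one, so $R^+(a,b)>0$.

Now let $a\ne b$. One of the events $\{X\ge1/2\}$ and $\{X<1/2\}$ forces $|X-\mu|\ge|\mu-\frac12|=\frac{|a-b|}{2(a+b)}$. By $h\le1$, Chebyshev's inequality and \eqref{eq:moments},
\[
R^+(a,b)\le\min\bigl(I(a,b),1-I(a,b)\bigr)\le\frac{\V(X)}{(\mu-\frac12)^2}\le\frac{a+b}{(a-b)^2}.\qedhere
\]
\end{proof}

To prove the theorem, fix $\btheta$ with all $\theta_i\ne1/2$. By the strong law, almost surely $\frac1n\sum_{s=1}^nY_i^s\to2\theta_i-1$ for every $i$. Fix such a sample path. Any instance $j$ which is labeled infinitely often then satisfies
\begin{equation}
\label{eq:drift}
a_j^t+b_j^t\to\infty
\qquad\text{and}\qquad
\frac{a_j^t-b_j^t}{a_j^t+b_j^t}\to2\theta_j-1\ne0 .
\end{equation}
Since $K$ is finite, there is at least one such $j$, and its index tends to zero by \eqref{eq:drift} and Lemma \ref{lem:index}.

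Suppose that some instance $i$ is labeled only finitely often. Its index is eventually constant, and this constant is positive by Lemma \ref{lem:index}. From some stage on it exceeds the index of $j$, so $j$ is never selected again, a contradiction.

Thus \eqref{eq:drift} holds for all $K$ instances. For all large $T$, each $a_j^T-b_j^T$ therefore has the sign of $2\theta_j-1$, which means that $H_T=H^*$. Finally, the prior gives probability one to the event that all $\theta_i\ne1/2$, so the last assertion follows by integrating over $\btheta$. \qed

\section*{Proof of Proposition \ref{prop:uniform}}

Let $X\sim\B(a,b)$ and $Z=\mathbf{1}(X\ge1/2)$. The densities of $\B(a+1,b)$ and $\B(a,b+1)$ are $x/\mu$ and $(1-x)/(1-\mu)$ times that of $X$, so
\begin{equation}
\label{eq:bayes}
I(a+1,b)=\frac{\E(XZ)}{\mu},
\qquad
I(a,b+1)=\frac{\E((1-X)Z)}{1-\mu}.
\end{equation}
We have $Z^2\le2X$ and $\V(X)\le\mu/(a+b+1)$. Since $h$ is $1$-Lipschitz, the Cauchy--Schwarz inequality gives
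\[
R_1(a,b)\le\frac{|\E((X-\mu)Z)|}{\mu}\le\frac{\sqrt{\V(X)\cdot2\mu}}{\mu}\le\sqrt{\frac{2}{a+b+1}}.
\]
The reflection $x\mapsto1-x$ shows that $R_2(a,b)=R_1(b,a)$, so $R_2$ obeys the same bound. On every sample path, the index of an instance which is labeled infinitely often thus tends to zero. As in the proof of Theorem \ref{thm:main}, no instance can then be labeled only finitely often. \qed

\section*{Proof of Proposition \ref{prop:cvar}}

The proof of Theorem \ref{thm:main} uses the index only through Lemma \ref{lem:index}. Clearly $\cvar_\alpha\le R^+$, so it remains to check that $\cvar_\alpha>0$. By \eqref{eq:bayes}, $p_1I(a+1,b)+p_2I(a,b+1)=I(a,b)$, and the convexity of $h$ gives $p_1R_1+p_2R_2\ge0$. Choose $k$ with $R_k=R^+$, and let $\bdelta_k$ be the $k$-th unit vector. Since $p_k<p_k/\alpha$, the vector $(q_1,q_2)=(1-\lambda)(p_1,p_2)+\lambda\bdelta_k$ is feasible for small $\lambda>0$. Its value is at least $\lambda R^+>0$. \qed

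\section*{Proof of Proposition \ref{prop:multi}}

A $\Dir(\balpha)$ vector is obtained by normalizing independent variables $G_c\sim\mathrm{Gamma}(\alpha_c,1)$. Adding an independent standard exponential variable to $G_c$ changes the parameter to $\balpha+\bdelta_c$. This keeps coordinate $c$ the largest if it already was, and with positive probability makes it the largest when it was not. Hence $I_c(\balpha+\bdelta_c)>I_c(\balpha)$. Applying this to a class which maximizes $I_c(\balpha)$, we obtain the analogue of \eqref{eq:key}:
\[
0<R^+(\balpha)\le1-\max_c I_c(\balpha).
\]
Fix a sample path on which the label frequencies of each instance $i$ converge to $\btheta_i$; by the strong law, such paths have probability one. Let $j$ be labeled infinitely often, with the state $\balpha_j^t$ and the true class $c$. Its posterior mean tends to $\btheta_j$. The posterior variances tend to zero by \eqref{eq:moments}, since the marginals of a Dirichlet distribution are Beta. Chebyshev's inequality then gives $I_c(\balpha_j^t)\to1$. So $j$ is eventually classified correctly, and its index tends to zero. As in the proof of Theorem \ref{thm:main}, it follows that every instance is labeled infinitely often, and hence all are eventually classified correctly. \qed

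\end{document}
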